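\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\LARGE \bf
Nearly Tight Doubly Exponential Bounds on Solution Size in $H_2$ Synthesis for Linear Systems with i.i.d.\ Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how large the solutions of $H_2$ state-feedback synthesis can be for discrete-time linear systems with independent and identically distributed (i.i.d.) coefficients.
For every large $n$, a stabilizable plant is constructed with $n$ states, at most $n$ inputs, and bounded integer coefficients switched by a fair coin.
Its optimal $H_2$ norm and the norms of all its stabilizing gains are at least $2^{2^{\Omega(n^2/\log n)}}$.
An upper bound $2^{2^{O(n^2)}}$ holds for stabilizable plants whose signal dimensions are at most $n$ and whose second moments are rational numbers of polynomial bit length.
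For general feasible linear matrix inequalities (LMIs) of order $n$ with bounded integer coefficients, the logarithmic gap is closed: the worst-case norm of a smallest solution is $2^{2^{\Theta(n^2)}}$, whereas Khachiyan's classical example gives $2^{2^{\Theta(n)}}$.
\end{abstract}

\section{Introduction}

This paper studies the limits of $H_2$ synthesis for discrete-time linear systems whose coefficients form an i.i.d.\ process.
Optimal control of such systems is a classical subject \cite{Koning}, and an exact LMI condition for their stabilization was given in \cite{HH}.
Hosoe, Okamoto and Hagiwara \cite{HOO} extended this condition to $H_2$ synthesis.
Their LMI is built from factors of second-moment matrices.
Its order depends on the rank $\bar n_u$ of one of these matrices, and for deterministic plants it is the conventional LMI.
In the deterministic case, rational linear algebra and pole assignment give a stabilizing gain of polynomial bit length whenever a stabilizing gain exists.
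We ask what remains of this guarantee for random plants, and how accurately their second moments must be known.

Solutions of general LMIs can be very large.
Khachiyan's example, a chain of inequalities $y_i\geq y_{i+1}^2$, gives an LMI of order $n$ whose smallest solution has norm $2^{2^{\Theta(n)}}$.
Similar chains occur in sum-of-squares proofs \cite{ODonnell}, and Pataki and Touzov \cite{PT} related them to the singularity degree, which is at most the order.
The upper bound of Porkolab and Khachiyan \cite{PK}, expressed in the order alone for bounded integer data, is much larger, namely $2^{2^{O(n^2\log n)}}$.
In control theory, Riccati solutions of deterministic plants can grow exponentially with $n$ \cite{Tsiamis}.
Ahmadi et al.\ \cite{Ahmadi} recently showed that static {\it output} feedback can require $2^{\Omega(n)}$ bits.
We know of no published family, for state feedback or for general LMIs, in which the top exponent grows faster than linearly.

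We show that it can grow almost quadratically for the synthesis problem of \cite{HOO}, already when $\bar n_u=2$ and there are at most $n$ inputs.
The optimal $H_2$ norm and every stabilizing gain can exceed $2^{2^{cn^2/\log n}}$, and a coefficient error below the reciprocal of this number can destroy stabilizability (Theorem~\ref{th:lower}).
For plants with signal dimensions at most $n$ and rational moments of polynomial bit length, the top exponent cannot exceed $O(n^2)$ in any of these statements (Theorem~\ref{th:upper}).
For general LMIs with bounded integer data, the exact order is $n^2$ (Theorem~\ref{th:lmi}).

A chain of scalar squarings spends at least one dimension on each squaring.
We instead perform almost $n^2$ successive squarings inside one matrix product, and design a plant in which the controller has to respect the resulting quadratic matrix equation.
Several ingredients come from other fields.
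The exponent $n^2/\log n$ is that of Pierre's theorem on the rational index of context-free languages \cite{Pierre}; Lemma~\ref{lm:pair} is a form of his lower bound, proved here for completeness.
Arranging many products along the index triples $(i,i+j,j)$ goes back to Strassen \cite{Strassen}.
Doubly exponentially small solutions of monotone quadratic equations are familiar from recursive Markov chains \cite{EY}.
Fixing a point by a primal and a dual LMI is a device used in \cite{TV,BLS}.
Our contributions are the two lower bounds; the upper bounds follow from a standard estimate in real algebraic geometry.

Section~\ref{sc:sys} recalls the synthesis problem, and Section~\ref{sc:eq} constructs the matrix equation.
Sections~\ref{sc:syn} and \ref{sc:lmi} prove the bounds for synthesis and for general LMIs, respectively.
Section~\ref{sc:ex} illustrates the construction, and Section~\ref{sc:con} states what remains open.

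Our notation is as follows.
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$.
The trace inner product and the Frobenius norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\rm F}$.
Inequalities between symmetric matrices refer to definiteness, and the order of an LMI is the total size of its diagonal blocks.
We write $e_i$ for a standard basis vector, $\otimes$ for the Kronecker product and $E[\cdot]$ for expectation.
Logarithms have base $2$.

\section{Linear Systems with i.i.d.\ Dynamics and $H_2$ Synthesis}
\label{sc:sys}

\subsection{System Class}

Consider the generalized plant
\begin{align}
x_{k+1}&=A_{\rm o}(\xi_k)x_k+B_{{\rm o}w}(\xi_k)w_k+B_{{\rm o}u}(\xi_k)u_k,\notag\\
z_k&=C_{\rm o}(\xi_k)x_k+D_{{\rm o}w}(\xi_k)w_k+D_{{\rm o}u}(\xi_k)u_k,
\label{eq:plant}
\end{align}
where $x_k$, $w_k$, $u_k$ and $z_k$ have dimensions $n$, $p_w$, $p_u$ and $q_z$.
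The following is assumed throughout.

\begin{assumption}
The process $(\xi_k)_{k\geq0}$ is i.i.d., and all entries of the coefficient matrices in (\ref{eq:plant}) are square integrable.
\end{assumption}

Let $G_F$ be the closed-loop system under $u_k=Fx_k$, and put $A_F:=A_{\rm o}+B_{{\rm o}u}F$.

\begin{definition}
A gain $F$ is stabilizing if there are $a>0$ and $\lambda\in(0,1)$ such that $E[\|x_k\|^2]\leq a^2\lambda^{2k}\|x_0\|^2$ for $w\equiv0$, all $k$ and all $x_0$.
A plant with such a gain is stabilizable.
\end{definition}

The squared $H_2$ norm $\|G_F\|_2^2$ is the energy $\sum_kE[\|z_k\|^2]$ of the response to a unit impulse at $k=0$ from $x_0=0$, summed over the components of $w$.
We call an input causal if $u_k$ is a function of $x_0,\xi_0,\ldots,\xi_{k-1}$.
This covers nonlinear, dynamic and time-varying state feedback.

\subsection{Inequality Condition}

By \cite[Theorem~5]{HOO}, a stabilizing gain with $\|G_F\|_2<\gamma$ exists if and only if there are $X=X^T$, $Y$ and $R=R^T$ with
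\begin{align}
&\begin{bmatrix}
X&*&*\\
\widetilde A_{\rm o}X+\widetilde B_{{\rm o}u}Y&X\otimes I_{\bar n_u}&*\\
\widetilde C_{\rm o}X+\widetilde D_{{\rm o}u}Y&0&I_{q_z\bar q_{zu}}
\end{bmatrix}>0,\notag\\
&\begin{bmatrix}
R-E[D_{{\rm o}w}^TD_{{\rm o}w}]&*\\
\widetilde B_{{\rm o}w}&X\otimes I_{\bar p_w}
\end{bmatrix}>0,\quad {\rm tr}(R)<\gamma^2.
\label{eq:HOO}
\end{align}
Each solution gives such a gain $F=YX^{-1}$.
Here $*$ is determined by symmetry.
The matrices with tildes are rearranged factors of the second-moment matrices of the entries of $(A_{\rm o},B_{{\rm o}u})$, $(C_{\rm o},D_{{\rm o}u})$ and $B_{{\rm o}w}$.
These three factors have $\bar n_u$, $\bar q_{zu}$ and $\bar p_w$ rows.

\section{A Quadratic Matrix Equation with a Very Small Solution Entry}
\label{sc:eq}

\subsection{Ordering of Products}

For an integer $m\geq2$, let $\Lambda:=\{0,\ldots,m-1\}^2$, and number its points by $\rho(s,t):=ms+t$.
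Suppose that a number attached to $(s,t)$ is placed at position $(s+t,s+2t)$ of one matrix and at position $(s+2t,t)$ of another.
Its square then appears at position $(s+t,t)$ of their product, together with cross terms.
The next lemma will show that the cross terms do no harm.

\begin{lemma}
\label{lm:order}
Let $(s_1,t_1),(s_2,t_2)\in\Lambda$ satisfy $s_1+2t_1=s_2+2t_2$, and define $(s,t)$ by $(s+t,t)=(s_1+t_1,t_2)$.
Then $(s,t)\in\Lambda$ and
\begin{align}
2^{\rho(s_1,t_1)}+2^{\rho(s_2,t_2)}\geq2^{\rho(s,t)+1}.
\label{eq:order}
\end{align}
\end{lemma}

\begin{proof}
We have $s=s_1+t_1-t_2=(s_1+s_2)/2$, so $(s,t)\in\Lambda$.
If $s_1=s_2$, the three points coincide and (\ref{eq:order}) is an equality.
Otherwise $s_i\geq s+1$ for some $i$, and then $\rho(s_i,t_i)\geq m(s+1)\geq\rho(s,t)+1$.
\end{proof}

\subsection{Pair Systems}

Each square must be moved to the two positions at which it is squared again.
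Our plant will have only a bounded number of operations for this purpose, each acting on rows and columns separately.
The following definition expresses this restriction.

\begin{definition}
A pair system consists of a finite set ${\cal I}$, a source $(i_0,j_0)\in{\cal I}^2$, and a list of moves $(\alpha_\nu,\beta_\nu)$, where $\alpha_\nu$ and $\beta_\nu$ are injective maps from subsets of ${\cal I}$ into ${\cal I}$.
Pairs are derived by three rules.
\begin{enumerate}
\item The source is derived with weight $1$.
\item If $(i,j)$ is derived, then $(\alpha_\nu(i),\beta_\nu(j))$, when defined, is derived with the same weight.
\item If $(i,l)$ and $(l,j)$ are derived, then their join $(i,j)$ is derived with the sum of their weights.
\end{enumerate}
The least weight of a derivation of $(i,j)$ is $\omega(i,j)$, with $\omega(i,j)=\infty$ if there is none.
\end{definition}

\begin{lemma}
\label{lm:pair}
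Let $\ell\geq3$ be an integer and $m=2^{\ell-2}$.
There is a pair system with $14$ moves and $|{\cal I}|\leq11\sqrt\ell\,2^\ell$ in which some pair $(i_*,j_*)$ satisfies $2^{m^2}\leq\omega(i_*,j_*)<\infty$.
\end{lemma}

\begin{proof}
The proof has three steps.

(Step 1)
Let $Q=2^\ell-1$ and ${\bf Z}_Q=\{0,\ldots,Q-1\}$.
Let ${\rm lead}(i)$ be the first digit of the $\ell$-digit binary expansion of $i\in{\bf Z}_Q$, and put
\begin{align*}
\sigma(i,j):=(2i,\ 2j+{\rm lead}(i))\bmod Q.
\end{align*}
Doubling modulo $Q$ rotates the digits cyclically.
Thus $\ell$ applications of $\sigma$ read all digits of $i$ in order, and Horner's rule gives
\begin{align}
\sigma^\ell(i,j)=(i,\ 2^\ell j+i)=(i,\ i+j)\bmod Q.
\label{eq:add}
\end{align}

(Step 2)
Let $q=\lceil\sqrt{\ell+1}\,\rceil$.
Take ${\cal I}$ to be the disjoint union of five copies ${\sf S},{\sf S}',{\sf L},{\sf C},{\sf R}$ of ${\bf Z}_Q$ and four copies ${\sf G},{\sf G}',{\sf H},{\sf H}'$ of ${\bf Z}_Q\times\{0,\ldots,q-1\}$.
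Then $|{\cal I}|=(5+4q)Q\leq11\sqrt\ell\,2^\ell$.
The source is $({\sf S}[0],{\sf S}'[0])$.

A pair $({\sf G}[i,c],{\sf G}'[j,c'])$ stores $(i,j)$ and a counter $qc+c'$.
Six moves form an adder on such pairs.
\begin{itemize}
\item One move sends $({\sf S}[i],{\sf S}'[j])$ to $({\sf G}[i,0],{\sf G}'[j,0])$.
\item Four moves apply $\sigma$ and increase the counter by one.
Each is specified by a digit $d\in\{0,1\}$ and one of the updates
\begin{align*}
(c,c')&\mapsto(c,c'+1)&&(c'\leq q-2),\\
(c,q-1)&\mapsto(c+1,0)&&(c\leq q-2).
\end{align*}
It requires ${\rm lead}(i)=d$, and sends $i$ to $2i$ and $j$ to $2j+d$ modulo $Q$.
\item One move sends $({\sf G}[i,c],{\sf G}'[j,c'])$ to $({\sf L}[i],{\sf C}[j])$ for the unique $(c,c')$ with $qc+c'=\ell$.
\end{itemize}
In each move, the conditions and updates concern the two members of the pair separately.
The maps are injective because $Q$ is odd.
By (\ref{eq:add}), the only output of the adder for the input $({\sf S}[i],{\sf S}'[j])$ is $({\sf L}[i],{\sf C}[i+j])$, with the sum taken modulo $Q$.

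Six further moves form an adder on ${\sf H}\times{\sf H}'$ in which $i$ and $j$ exchange their roles in $\sigma$.
It takes the same input, and its output is $({\sf C}[i+j],{\sf R}[j])$.
The last two moves are
\begin{align*}
({\sf L}[i],{\sf R}[j])&\mapsto({\sf S}[i+1],{\sf S}'[j+1]),\\
({\sf L}[i],{\sf R}[m-1])&\mapsto({\sf S}[i-m+2],{\sf S}'[0]).
\end{align*}
The first is defined for $i\leq Q-2$ and $j\leq m-2$, and the second for $m-1\leq i\leq2m-3$.

(Step 3)
We claim that every derivation ends in one of the following ways for some $(s,t)\in\Lambda$.
\begin{itemize}
\item[(a)] The pair is $({\sf S}[s+t],{\sf S}'[t])$, or is obtained from it by adder moves, and the weight is at least $2^{\rho(s,t)}$.
\item[(b)] The pair is $({\sf L}[s+t],{\sf R}[t])$, and the weight is at least $2^{\rho(s,t)+1}$.
\end{itemize}
We use induction on the derivation.
The source satisfies (a), and adder moves preserve (a).
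Since $s+2t<Q$, the adder outputs are $({\sf L}[s+t],{\sf C}[s+2t])$ and $({\sf C}[s+2t],{\sf R}[t])$.
Only elements of ${\sf C}$ occur both as first and as second members of pairs.
A join therefore combines one output of each adder, and it satisfies (b) by Lemma~\ref{lm:order}.
The last two moves turn (b) for $(s,t)$ into (a) for the point numbered $\rho(s,t)+1$, and neither applies at the last point.
This proves the claim.

All pairs in (b) can be derived in the order of $\rho$, by joining the two outputs belonging to the same point.
Hence $(i_*,j_*)=({\sf L}[2m-2],{\sf R}[m-1])$ has the required property.
\end{proof}

\subsection{Matrix Equation}

Identify the set ${\cal I}$ of Lemma~\ref{lm:pair} with $\{1,\ldots,N\}$.
Define $N\times N$ matrices by $U_\nu e_i=e_{\alpha_\nu(i)}$ and $V_\nu e_j=e_{\beta_\nu(j)}$, with value zero where the maps are undefined.
By injectivity, their norms are at most $1$.
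Put $\kappa:=4^5=1024$.

\begin{lemma}
\label{lm:eq}
The equation
\begin{align}
\kappa M=e_{i_0}e_{j_0}^T+\sum_{\nu=1}^{14}U_\nu MV_\nu^T+M^2
\label{eq:M}
\end{align}
has a solution with $\|M\|\leq1$ whose entry $\eta:=M_{i_*j_*}$ satisfies $0<\eta\leq2^{-2^{m^2}}$.
\end{lemma}

\begin{proof}
Let $M^{(0)}=0$, and let $\kappa M^{(k+1)}$ be the right-hand side of (\ref{eq:M}) at $M^{(k)}$.
Define $\widehat M^{(k)}$ in the same way with the term $e_{i_0}e_{j_0}^T$ doubled.
Both sequences are entrywise nonnegative and nondecreasing.
Their norms stay at most $1$ because $2+14+1\leq\kappa$.
Thus $M^{(k)}$ converges to a solution $M$.
By (\ref{eq:M}) and induction on derivations, $M_{ij}>0$ for every derivable pair, so $\eta>0$.

The weights satisfy $\omega(i_0,j_0)=1$, $\omega(\alpha_\nu(i),\beta_\nu(j))\leq\omega(i,j)$ and $\omega(i,j)\leq\omega(i,l)+\omega(l,j)$.
Comparing the two recursions term by term, we obtain by induction on $k$ that
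\begin{align*}
M^{(k)}_{ij}\leq2^{-\omega(i,j)}\widehat M^{(k)}_{ij}\quad(\forall i,j).
\end{align*}
The bound on $\eta$ follows from $\widehat M^{(k)}_{ij}\leq1$ and Lemma~\ref{lm:pair}.
\end{proof}

\section{Bounds for $H_2$ State-Feedback Controller Synthesis}
\label{sc:syn}

\subsection{Lower Bound}

The following theorem is our main result on synthesis.

\begin{theorem}
\label{th:lower}
There is an absolute constant $c>0$ with the following property.
Let $n$ be sufficiently large and $L_n:=2^{2^{cn^2/\log n}}$.
Then there is a plant (\ref{eq:plant}) with $n$ states, $p_u\leq n$, $p_w=q_z=1$, $\xi_k$ uniform on $\{0,1\}$, and all coefficients in $\{0,\pm1,1024\}$, for which the following statements hold.
\begin{enumerate}
\item The plant is stabilizable.
\item Every stabilizing gain satisfies $\|G_F\|_2\geq L_n$.
More generally, the impulse response satisfies $\sum_kE[z_k^2]\geq L_n^2$ under every causal input with $u_0=0$ that keeps $E[\|x_k\|^2]$ bounded.
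\item Every stabilizing gain satisfies $\|F\|\geq L_n$.
\item Adding a suitable number in $(0,1/L_n]$ to one entry of $B_{{\rm o}u}(1)$ gives a plant that is not stabilizable.
\end{enumerate}
\end{theorem}

The state will consist of blocks $(a,b)$, each of which can be read as a claim that $b=Ma$.
The controller justifies a claim by supplying the terms of (\ref{eq:M}).
These terms are new claims, and the coin selects one of them for checking.
Errors in the claims grow on average, and the only input that can offset this growth acts through the entry $\eta$.
The matrix $M$ itself never appears in the coefficients.

\medskip

\begin{proof}
(Step 1: the plant)
Take the largest $\ell$ with $682\sqrt\ell\,2^\ell\leq n$, and use the objects of Lemmas~\ref{lm:pair} and \ref{lm:eq}.
Then $62N\leq n$.
By maximality of $\ell$, there is an absolute constant $c_0>0$ such that
\begin{align}
m^2=4^{\ell-2}\geq c_0n^2/\log n.
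\label{eq:m}
\end{align}
We take $c=c_0/2$, so that $\eta\leq1/L_n$.

The state consists of blocks $x^\nu=(a^\nu,b^\nu)\in{\bf R}^N\times{\bf R}^N$ for $\nu=1,\ldots,31$, and $n-62N$ unused coordinates that are reset to zero at every step.
The input consists of $u^1,\ldots,u^{17}\in{\bf R}^N$ and a scalar $\theta$, so $p_u=17N+1\leq n$.
Let $J$ be the $N\times N$ shift with $Je_i=e_{i+1}$ for $i<N$ and $Je_N=0$.
Define the following linear functions of $x^1$ and the input, which we call leaves:
\begin{align*}
x^{31+\nu}&:=(V_\nu^Ta^1,\ u^\nu)\quad(\nu=1,\ldots,14),\\
x^{46}&:=(a^1,\ u^{15}),\\
x^{47}&:=(\theta e_{j_*},\ u^{16}),\\
x^{48}&:=(0,\ u^{17}),\\
x^{49}&:=(u^{15},\ v),\\
x^{\nu}&:=(0,0)\quad(\nu=50,\ldots,63),
\end{align*}
where
\begin{align*}
v:={}&\kappa b^1-e_{i_0}e_{j_0}^Ta^1-\sum_{\nu=1}^{14}U_\nu u^\nu\\
&-e_1e_{i_*}^Tu^{16}-Ju^{17}.
\end{align*}
The plant is
\begin{align}
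x^\nu_{k+1}=x_k^{2\nu+\xi_k}\quad(\nu=1,\ldots,31),\qquad z_k=\theta_k,
\label{eq:tree}
\end{align}
with $w_ke_1$ added to $b^1_{k+1}$.
Its coefficients lie in $\{0,\pm1,\kappa\}$.

Write $x^\nu=(a^\nu,b^\nu)$ also for the leaves, and put $d^\nu:=b^\nu-Ma^\nu$ for $\nu=1,\ldots,63$.
Substituting the definitions and using (\ref{eq:M}), we find that all $u^\nu$ cancel in the identity
\begin{align}
&\sum_{\nu=1}^{14}U_\nu d^{31+\nu}+Md^{46}+e_1e_{i_*}^Td^{47}+Jd^{48}+d^{49}\notag\\
&\qquad=\kappa d^1-\eta\theta e_1.
\label{eq:identity}
\end{align}

(Step 2: statement 1)
Let $w\equiv0$, and apply the static linear feedback
\begin{align*}
&\theta=\kappa\eta^{-1}e_1^Td^1,\qquad u^\nu=MV_\nu^Ta^1\quad(\nu\leq14),\\
&u^{15}=Ma^1,\qquad u^{16}=\theta Me_{j_*},\qquad u^{17}=\kappa J^Td^1.
\end{align*}
Then $d^{32}=\cdots=d^{47}=0$ and $d^{48}=\kappa J^Td^1$.
Since $JJ^T+e_1e_1^T=I$, identity (\ref{eq:identity}) gives $d^{49}=0$.

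By (\ref{eq:tree}), $x^1_{k+5}$ is one of the $32$ leaves at time $k$.
Its index is determined by $\xi_k,\ldots,\xi_{k+4}$, and is uniform and independent of $x_k$.
In particular, $d^1_{k+5}\in\{0,\kappa J^Td^1_k\}$.
As $J^N=0$, we have $d^1_k=0$ and $\theta_k=0$ for all $k\geq5N$.
For these $k$, at most $16$ leaves have $a_k^\nu\neq0$, and each satisfies $\|a_k^\nu\|\leq\|a_k^1\|$.
Hence
\begin{align*}
E[\|a^1_{k+5}\|^2]\leq\tfrac12E[\|a^1_k\|^2],\qquad\|b_k^1\|\leq\|a_k^1\|.
\end{align*}
For $k\geq5$, every block of $x_k$ is a leaf from one of the five preceding times, and each leaf is a fixed linear function of $x^1$ at that time.
The feedback is therefore stabilizing.

(Step 3: statement 2)
Define
\begin{align*}
\phi(x):=\sum_{\nu=1}^{31}4^{-\lfloor\log\nu\rfloor}\|d^\nu\|.
\end{align*}
All matrices multiplying the $d^\nu$ on the left of (\ref{eq:identity}) have norm at most $1$.
Thus $\sum_{\nu=32}^{63}\|d^\nu\|\geq\kappa\|d^1\|-\eta|\theta|$.
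For any causal input and $w_k=0$, this and $\kappa=4^5$ give
\begin{align}
&E[\phi(x_{k+1})\mid\xi_0,\ldots,\xi_{k-1}]
=2\sum_{\nu=2}^{63}4^{-\lfloor\log\nu\rfloor}\|d_k^\nu\|\notag\\
&\qquad\geq2\phi(x_k)-\frac{2\eta}{\kappa}|\theta_k|.
\label{eq:drift}
\end{align}
The impulse response with $u_0=0$ has $\|x_1\|=\phi(x_1)=1$.
If its second moment is bounded, then $2^{-k}E[\phi(x_k)]\to0$.
Iterating (\ref{eq:drift}) and applying the Cauchy--Schwarz inequality, we obtain
\begin{align}
\frac\kappa\eta\leq\sum_{k\geq1}2^{1-k}E[|\theta_k|]
\leq\Big(2\sum_{k\geq1}2^{1-k}E[\theta_k^2]\Big)^{1/2}.
\label{eq:energy}
\end{align}
Since $z_k=\theta_k$, it follows that $\sum_kE[z_k^2]\geq\eta^{-2}\geq L_n^2$.

(Step 4: statement 3)
Let $F$ be stabilizing, let $f$ be its row producing $\theta$, and put $h:=2\kappa n\max\{1,\|F\|\}$.
Then $\|A_F(\xi_0)\|\leq h$.
The $n^2\times n^2$ matrix ${\cal T}:=E[A_F(\xi_0)\otimes A_F(\xi_0)]$ thus has norm at most $h^2$.
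Stability implies ${\cal T}^k\to0$, so its eigenvalues lie in the open unit disk.
Consequently, $I-{\cal T}/2$ has norm at most $h^2$ and determinant of modulus at least $2^{-n^2}$.
The product of its singular values equals this modulus, and hence
\begin{align*}
\|(I-{\cal T}/2)^{-1}\|\leq2^{n^2}h^{2n^2-2}.
\end{align*}
It follows that
\begin{align*}
\sum_{k\geq1}2^{1-k}E[\theta_k^2]
&=(f\otimes f)(I-{\cal T}/2)^{-1}(x_1\otimes x_1)\\
&\leq(2h^2)^{n^2}.
\end{align*}
Together with (\ref{eq:energy}), this gives $\eta^{-1}\leq(2h)^{n^2}$, and so
\begin{align*}
\log\max\{1,\|F\|\}\geq2^{m^2}/n^2-\log(4\kappa n).
\end{align*}
By (\ref{eq:m}), the right-hand side exceeds $\log L_n$ for large $n$.

(Step 5: statement 4)
Add $\eta\theta e_1$ to $v$.
The leaf $x^{49}$ enters (\ref{eq:tree}) only for $\nu=24$ and $\xi_k=1$, so this changes one entry of $B_{{\rm o}u}(1)$ from $0$ to $\eta$.
The terms containing $\theta$ then disappear from the right-hand sides of (\ref{eq:identity}) and (\ref{eq:drift}).
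For $w\equiv0$, every causal input now gives $E[\phi(x_k)]\geq2^k\phi(x_0)$, which excludes stabilizability.
\end{proof}

For these plants, the second-moment matrix of $(A_{\rm o},B_{{\rm o}u})$ has a factor with two rows, given by the mean and half the difference of the two modes.
Thus (\ref{eq:HOO}) has $\bar n_u=2$, order $4n+3$, and bounded half-integer coefficients apart from $\gamma^2$.
It is feasible for large $\gamma$.
Nevertheless, statement~3 and Cramer's rule for $F=YX^{-1}$ show that every rational solution $(X,Y)$ occupies $2^{\Omega(n^2/\log n)}$ bits.
By statement~4, knowing the second moments within an absolute error of $\kappa/L_n$ does not suffice to determine whether (\ref{eq:HOO}) is feasible for some $\gamma$.

\subsection{Upper Bound}

To show that little room is left in Theorem~\ref{th:lower}, we use the following known estimate \cite{GV,BR}.

\begin{lemma}
\label{lm:ball}
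There is an absolute constant $C_0$ with the following property.
Suppose that a polynomial in $r$ variables has degree at most $d\geq2$, integer coefficients of at most $\tau$ bits, and a real zero.
Then it has a real zero of norm at most $2^{\tau d^{C_0r}}$.
\end{lemma}

\begin{theorem}
\label{th:upper}
Suppose that the plant (\ref{eq:plant}) is stabilizable and $p_u,p_w,q_z\leq n$.
Suppose also that the second moments of its coefficients, including the mixed ones, are fractions with a common denominator, and that this denominator and all numerators have modulus at most $2^\tau$ for an integer $\tau\geq1$.
Let $\Gamma:=2^{\tau2^{Cn^2}}$, where $C$ is a sufficiently large absolute integer.
Then there is a stabilizing gain $F$ with the following properties.
\begin{enumerate}
\item $\|F\|\leq\Gamma$, $\|G_F\|_2\leq\Gamma$, and $\Gamma F$ has integer entries.
\item $F$ remains stabilizing if any $\Delta(\xi_k)$ with $E[\|\Delta(\xi_0)\|^2]\leq\Gamma^{-2}$ is added to $[A_{\rm o}(\xi_k),B_{{\rm o}u}(\xi_k)]$.
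\end{enumerate}
\end{theorem}

\begin{proof}
Consider the equation
\begin{align}
L^TL=I+E[A_{F_0}(\xi_0)^TL^TLA_{F_0}(\xi_0)]
\label{eq:lyap}
\end{align}
in $F_0$ and $L\in{\bf R}^{n\times n}$.
It is solvable: take $F_0$ stabilizing, and define $L$ by $\|Lx_0\|^2=\sum_{k\geq0}E[\|x_k\|^2]$ for the free response.
Clear the denominator and sum the squares of the entries of the difference of the two sides.
This gives an integer polynomial of degree at most $8$ in at most $2n^2$ variables, with coefficients of $O(\tau+\log n)$ bits.
By Lemma~\ref{lm:ball}, (\ref{eq:lyap}) has a solution with $\|F_0\|,\|L\|\leq\Gamma_0$, where $\Gamma_0=2^{\tau2^{O(n^2)}}$.
For this solution, $\|x\|\leq\|Lx\|\leq\Gamma_0\|x\|$ and
\begin{align}
E[\|LA_{F_0}(\xi_0)x\|^2]^{1/2}\leq(1-\Gamma_0^{-2}/2)\|Lx\|.
\label{eq:contr}
\end{align}
Suppose that $A_{F_0}$ is perturbed by a matrix of root-mean-square norm at most $\Gamma_0^{-3}/4$.
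By Minkowski's inequality, (\ref{eq:contr}) then still holds with the factor $1-\Gamma_0^{-2}/4$.

Round the entries of $F_0$ to multiples of $1/\Gamma$ to obtain $F$.
Each coefficient matrix of the plant has root-mean-square Frobenius norm at most $\mu:=n2^{\tau/2}$.
The rounding and $\Delta$ together perturb $A_{F_0}$ by at most $(n\mu+2+\Gamma_0)/\Gamma$ in root-mean-square norm.
This is below $\Gamma_0^{-3}/4$ for large $C$, which proves stability and statement~2.
Summing the resulting geometric bound on the impulse response gives
\begin{align*}
\|G_F\|_2^2\leq\mu^2+4\mu^4(2+\Gamma_0)^2\Gamma_0^4.
\end{align*}
Since also $\|F\|\leq\Gamma_0+1$, statement~1 holds for large $C$.
\end{proof}

The plants of Theorem~\ref{th:lower} satisfy these assumptions with $\tau=21$.
In the class of Theorem~\ref{th:upper} with $\tau$ polynomial in $n$, the exponent $n^2/\log n$ in statements 2--4 of Theorem~\ref{th:lower} can therefore be improved by at most a factor $O(\log n)$.

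\section{Tight Bound for General LMIs}
\label{sc:lmi}

The factor $\log n$ comes from the counters in the adders.
A general LMI can rearrange the entries of a matrix variable directly, and this leads to matching bounds.

\begin{theorem}
\label{th:lmi}
Consider LMIs $H_0+\sum_iy_iH_i\geq0$ with symmetric integer matrices of order $n$ and any number of real variables.
There are absolute constants $c,C>0$ for which the following statements hold.
\begin{enumerate}
\item If such an LMI is feasible and its entries have at most $\tau$ bits, it has a solution with $\|y\|\leq2^{\tau2^{Cn^2}}$.
\item For every sufficiently large $n$, there is a strictly feasible LMI with entries of modulus at most $32$ all of whose solutions satisfy $\|y\|\geq2^{2^{cn^2}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For statement~1, retain a basis among $H_1,H_2,\ldots$ and set the other variables to zero.
Then apply Lemma~\ref{lm:ball} to $\|H_0+\sum_iy_iH_i-L^TL\|_{\rm F}^2$, which has degree $4$ and at most $2n^2$ variables.
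Statement~2 is proved in four steps.

(Step 1: a fixed point)
Let $m=\lfloor(n-4)/24\rfloor$.
For a symmetric matrix $S$ of order $6m$, let $Z$ be its upper right $3m\times3m$ block, with rows and columns indexed from $0$.
Put
\begin{align*}
\zeta_0:=1,\qquad\zeta_{\rho(s,t)+1}:=Z_{s+t,\,t}\quad((s,t)\in\Lambda).
\end{align*}
Define $3m\times3m$ matrices $K_1$ and $K_2$ by
\begin{align*}
(K_1)_{s+t,\,s+2t}=(K_2)_{t,\,s+2t}=\zeta_{\rho(s,t)}/4\quad((s,t)\in\Lambda),
\end{align*}
with all other entries zero.
Write $K(S):=[K_1^T,K_2^T]^T=K_0+{\cal K}(S)$, where $K_0$ is constant and ${\cal K}$ is linear.
Then
\begin{align}
\|{\cal K}(S)\|_{\rm F}&\leq\|S\|_{\rm F}/4,\notag\\
\|K(S)\|_{\rm F}^2&\leq(2\zeta_0^2+\|S\|_{\rm F}^2)/16.
\label{eq:K}
\end{align}
Thus $g(S):=K(S)K(S)^T$ maps the Frobenius unit ball into itself with Lipschitz constant at most $1/2$.
Its iterates from $0$ converge to a fixed point $S_*$.
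With $K_*:=K(S_*)$, we have ${\rm tr}(S_*)=\|K_*\|_{\rm F}^2\leq3/16$.

One iteration replaces $\zeta_{\rho(s,t)+1}$ by
\begin{align*}
\frac1{16}\sum\zeta_{\rho(s_1,t_1)}\zeta_{\rho(s_2,t_2)},
\end{align*}
where the sum runs over the pairs of points that give $(s,t)$ in Lemma~\ref{lm:order}.
All terms are nonnegative, and one is $\zeta_{\rho(s,t)}^2$.
Hence all $\zeta_r(S_*)$ are positive.
Let $\widehat\zeta_r$ denote the iterates obtained with $\zeta_0=2$.
By (\ref{eq:K}), the corresponding matrices also stay in the unit ball.
Induction using (\ref{eq:order}) gives $\zeta_r\leq2^{-2^r}\widehat\zeta_r$ at every iteration.
Therefore
\begin{align}
0<\eta_*:=\zeta_{m^2}(S_*)\leq2^{-2^{m^2}}.
\label{eq:etastar}
\end{align}

(Step 2: the LMI)
The variables are $S$, a matrix $\Psi\in{\bf R}^{6m\times3m}$, a symmetric matrix $P$ of order $3m$, and a scalar $\chi$.
Let ${\cal K}^*$ be the adjoint of ${\cal K}$, which takes symmetric values, and define the affine functions
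\begin{align*}
W&:=I+2{\cal K}^*(\Psi),\qquad\zeta:=\zeta_{m^2}(S),\\
\delta&:={\rm tr}(S)-2\langle K_0,\Psi\rangle+{\rm tr}(P),\\
\Pi_1&:=\begin{bmatrix}S&K(S)\\K(S)^T&I\end{bmatrix},\quad
\Pi_2:=\begin{bmatrix}W&-\Psi\\-\Psi^T&P\end{bmatrix}.
\end{align*}
The bilinear terms in $\langle\Pi_1,\Pi_2\rangle$ cancel, and $\langle\Pi_1,\Pi_2\rangle=\delta$.
Impose
\begin{align}
&\Pi_1\geq0,\quad\Pi_2\geq0,\quad W\geq I/2,\quad{\rm tr}(S)\leq1,\notag\\
&8\delta\leq\zeta,\quad\begin{bmatrix}\zeta&1\\1&\chi\end{bmatrix}\geq0.
\label{eq:lmi}
\end{align}
This LMI has order $24m+4$, and an identity block extends it to order $n$.
After multiplication by $4$, its coefficients are integers of modulus at most $32$.

(Step 3: size of solutions)
For any solution, the Schur complement of $\Pi_1$ gives $S-g(S)\geq0$, and $\|S\|_{\rm F}\leq{\rm tr}(S)\leq1$.
Moreover, $\Pi_1$ is the sum of ${\rm diag}(S-g(S),0)$ and a positive semidefinite matrix.
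Hence
\begin{align*}
\delta\geq\langle S-g(S),W\rangle
\geq\tfrac12\|S-g(S)\|_{\rm F}
\geq\tfrac14\|S-S_*\|_{\rm F},
\end{align*}
where the last inequality uses the Lipschitz constant of $g$.
It follows that $\zeta\leq\eta_*+4\delta\leq\eta_*+\zeta/2$.
The last block of (\ref{eq:lmi}) and (\ref{eq:etastar}) now give
\begin{align*}
\chi\geq1/\zeta\geq1/(2\eta_*)\geq2^{2^{m^2}-1}.
\end{align*}

(Step 4: strict feasibility)
For every symmetric $W$,
\begin{align*}
\|2{\cal K}^*(WK_*)\|\leq\tfrac12\|W\|\|K_*\|_{\rm F}\leq\tfrac14\|W\|.
\end{align*}
Thus $W_*=I+2{\cal K}^*(W_*K_*)$ has a symmetric solution with $\|W_*-I\|\leq1/3$.
Take
\begin{align*}
S=S_*+\epsilon I,\quad\Psi=W_*K_*,\quad P=K_*^TW_*K_*+\epsilon I.
\end{align*}
Then $K(S)=K_*$, $W=W_*$ and $\zeta=\eta_*$.
For $\epsilon>0$, Schur complements show that $\Pi_1,\Pi_2>0$.
At $\epsilon=0$ we have $\Pi_2\Pi_1=0$, so in general $\delta=9m\epsilon$.
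All inequalities in (\ref{eq:lmi}) are therefore strict for small $\epsilon>0$ and $\chi>1/\eta_*$.
\end{proof}

\section{Illustrative Example}
\label{sc:ex}

Take $\ell=4$ in Lemma~\ref{lm:pair}, so that $m=4$ and $Q=15$.
The point $(s,t)=(1,2)$ has $\rho=6$, and its pair $({\sf S}[3],{\sf S}'[2])$ has least weight $2^6$.
The first adder passes through
\begin{align*}
(3,2)\to(6,4)\to(12,8)\to(9,2)\to(3,5)
\end{align*}
and outputs $({\sf L}[3],{\sf C}[5])$.
The second outputs $({\sf C}[5],{\sf R}[2])$.
Their join $({\sf L}[3],{\sf R}[2])$ has weight $2^7$, which is the intended squaring.

The point $(3,1)$, with $\rho=13$, also uses ${\sf C}[5]$.
Joining its output $({\sf C}[5],{\sf R}[1])$ with $({\sf L}[3],{\sf C}[5])$ gives the cross term $({\sf L}[3],{\sf R}[1])$, which belongs to the point $(2,1)$ with $\rho=9$.
Its weight $2^6+2^{13}$ exceeds the intended $2^{10}$, so it provides no shortcut.
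Here $N=255$ and $\eta\leq2^{-65536}$.
The constants have not been optimized, and the advantage over a scalar chain appears only for much larger $\ell$.

\section{Conclusions}
\label{sc:con}

For stabilizable i.i.d.\ plants with signal dimensions at most $n$ and rational second moments of polynomial bit length, the worst-case optimal $H_2$ norm lies between $2^{2^{\Omega(n^2/\log n)}}$ and $2^{2^{O(n^2)}}$.
The same bounds hold for the gain needed for stabilization.
For general feasible LMIs of order $n$ with bounded integer data, the top exponent is $\Theta(n^2)$.
These worst-case results concern the size of solutions, and they do not settle the time complexity of deciding feasibility.

The factor $\log n$ for synthesis remains open.
Pair systems with a fixed number of moves describe intersections of a fixed context-free language with finite automata, so the upper bound of \cite{Pierre} rules out a better order in Lemma~\ref{lm:pair}.
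Whether plants with larger $\bar n_u$ can remove this factor is a question for future work.

\begin{thebibliography}{99}

\bibitem{Koning}
W.~L. De Koning, ``Infinite horizon optimal control of linear discrete time systems with stochastic parameters,'' {\it Automatica}, vol.~18, 1982.

\bibitem{HH}
Y.~Hosoe and T.~Hagiwara, ``Equivalent stability notions, Lyapunov inequality, and its application in discrete-time linear systems with stochastic dynamics determined by an i.i.d.\ process,'' {\it IEEE Trans. Autom. Control}, vol.~64, 2019.

\bibitem{HOO}
Y.~Hosoe, T.~Okamoto and T.~Hagiwara, ``$H_2$ performance analysis and synthesis for discrete-time linear systems with dynamics determined by an i.i.d.\ process,'' arXiv:2209.03606, 2022.

\bibitem{ODonnell}
R.~O'Donnell, ``SOS is not obviously automatizable, even approximately,'' in {\it Proc. Innovations in Theoretical Computer Science}, 2017.

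\bibitem{PT}
G.~Pataki and A.~Touzov, ``How do exponential size solutions arise in semidefinite programming?'' arXiv:2103.00041, 2021.

\bibitem{PK}
L.~Porkolab and L.~Khachiyan, ``On the complexity of semidefinite programs,'' {\it J. Global Optim.}, vol.~10, 1997.

\bibitem{Tsiamis}
A.~Tsiamis, I.~Ziemann, M.~Morari, N.~Matni and G.~J. Pappas, ``Learning to control linear systems can be hard,'' arXiv:2205.14035, 2022.

\bibitem{Ahmadi}
A.~A. Ahmadi, A.~Chaudhry, I.~Narang and Y.~Tang, ``Complexity of output feedback stabilization,'' arXiv:2609.20636, 2026.

\bibitem{Pierre}
L.~Pierre, ``Rational indexes of generators of the cone of context-free languages,'' {\it Theoret. Comput. Sci.}, vol.~95, 1992.

\bibitem{Strassen}
V.~Strassen, ``Relative bilinear complexity and matrix multiplication,'' {\it J. Reine Angew. Math.}, vol.~375/376, 1987.

\bibitem{EY}
K.~Etessami and M.~Yannakakis, ``Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations,'' {\it J. ACM}, vol.~56, 2009.

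\bibitem{TV}
S.~P. Tarasov and M.~N. Vyalyi, ``Semidefinite programming and arithmetic circuit evaluation,'' {\it Discrete Appl. Math.}, vol.~156, 2008.

\bibitem{BLS}
M.~Bodirsky, G.~Loho and M.~Skomra, ``Reducing stochastic games to semidefinite programming,'' arXiv:2411.09646, 2024.

\bibitem{GV}
D.~Yu. Grigor'ev and N.~N. Vorobjov, ``Solving systems of polynomial inequalities in subexponential time,'' {\it J. Symbolic Comput.}, vol.~5, 1988.

\bibitem{BR}
S.~Basu and M.-F. Roy, ``Bounding the radii of balls meeting every connected component of semi-algebraic sets,'' {\it J. Symbolic Comput.}, vol.~45, 2010.

\end{thebibliography}

\end{document}
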